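\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\begin{document}

\begin{center}
{\Large \textbf{On which domains is the Kolmogorov-Arnold representation theorem true?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} The Kolmogorov-Arnold Representation Theorem (KART) is often quoted for continuous functions on an arbitrary bounded domain. We ask on which domains this statement is true if the inner and outer functions must be continuous, but may be unbounded, may depend on the target and may be arbitrarily numerous. In dimension $n\geq 3$, these are exactly the open boxes with finitely many points removed. On every other bounded domain there is a nonzero bounded smooth function which no such sum approximates better than the zero function does. In the plane, by contrast, the theorem holds on every bounded convex domain, and we give a geometric criterion that decides all domains bounded by finitely many disjoint piecewise monotone Jordan curves. One additional hidden layer removes every restriction on the domain.

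\bigskip

\begin{center}
{\large \textbf{Introduction}}
\end{center}

Kolmogorov \cite{Kol} proved that every continuous function on a closed $n$-dimensional cube can be written as
\begin{equation*}
f(x_{1},\ldots ,x_{n})=\sum_{q=1}^{N}\Phi _{q}\Big(\sum_{p=1}^{n}\varphi _{q,p}(x_{p})\Big)\tag{1}
\end{equation*}
with $N=2n+1$ and continuous univariate functions $\Phi _{q}$, $\varphi _{q,p}$, the latter independent of $f$. The literature on Kolmogorov-Arnold networks frequently replaces the cube by an arbitrary bounded domain. Ismailov \cite{Note} collected such formulations under the label (F1) and observed that Kolmogorov's theorem does not imply them. His example is $x_{1}x_{2}/x_{3}$ on $(0,1)^{3}$, which has no continuous extension to a closed cube. He nevertheless regards (F1) as valid, because KART for discontinuous functions \cite{Is1,Isma} applies to an arbitrary extension of $f$.

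That argument proves formula (1), as stated in \cite[Corollary 1]{Note}. It does not prove that the outer functions are continuous, which (F1) also asserts. Continuity on the whole line is plainly too much to ask of all the functions in (1), since it would make $f$ bounded. The natural requirement is that each function be continuous \emph{on the interval where it is used}. Ismailov's example then causes no difficulty:
\begin{equation*}
x_{1}x_{2}/x_{3}=\exp (\log x_{1}+\log x_{2}-\log x_{3}).
\end{equation*}
This leads to a question which seems not to have been raised: on which domains does every continuous function have such a representation? Earlier results on noncompact sets either concern product domains \cite{FG2,Lac} or allow inner functions of $n$ variables \cite{Dem,Doss,FG,Hat}, and the shape of the domain plays no part in them. For formula (1) it turns out to be decisive.

\medskip

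\noindent \textbf{Our contributions.} We prove the following.

\begin{itemize}
\item For $n\geq 3$, the function $x_{1}/(1-x_{1}^{2}-\cdots -x_{n}^{2})$ on the open unit ball is at infinite uniform distance from every continuous sum (1), whatever $N$ is (Example 1).

\item For $n\geq 3$, KART holds on a bounded domain if and only if the domain is a box with finitely many points removed. Otherwise even uniform approximation of bounded smooth functions fails. Nothing is assumed about the boundary (Theorem 1).

\item For plane domains bounded by finitely many disjoint piecewise monotone Jordan curves, there are exactly two local obstructions (Theorem 2). Convex domains and domains with analytic boundary have neither (Corollary 1).

\item Three hidden layers suffice on every bounded domain (Proposition 1).
\end{itemize}

\bigskip

\begin{center}
{\large \textbf{Remark 1: Kolmogorov sums near the boundary}}
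\end{center}

Throughout, $D\subset \mathbb{R}^{n}$, $n\geq 2$, is a bounded domain (a nonempty connected open set), $B=I_{1}\times \cdots \times I_{n}$ is a bounded open box containing $D$, and $\Gamma =B\cap \partial D$. We write $|x|$ for the maximum norm and $t_{+}=\max (t,0)$.

A function $s(x)=\sum_{p}\varphi _{p}(x_{p})$ with $\varphi _{p}\in C(I_{p})$ is called \textit{additive}. A \textit{Kolmogorov sum} is a finite sum $F=\sum_{q}\Phi _{q}(s_{q})$ on $D$, where each $s_{q}$ is additive and $\Phi _{q}$ is continuous on the interval $s_{q}(D)$. None of these functions need be bounded. The smallest box $B$ gives the most generous reading of (F1). A box containing $\overline{D}$ corresponds to inner functions continuous on the whole line.

We consider three properties of the pair $(D,B)$.

\begin{itemize}
\item[(K1)] Every $f\in C(D)$ is a Kolmogorov sum.

\item[(K2)] There is one finite family of additive functions with which every bounded $f\in C(D)$ is a Kolmogorov sum with bounded outer functions.

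\item[(K3)] For every $f\in C^{\infty }(D)$ with $|f|\leq 1$ there is a Kolmogorov sum $F$ such that $\sup_{D}|f-F|<1$.
\end{itemize}

Each of (K1) and (K2) implies (K3).

Every Kolmogorov sum can be put in the form
\begin{equation*}
F=G+\sum_{q}\Psi _{q}(s_{q}),\qquad G\in C(B),\quad \Psi _{q}\in C(0,\infty ),\quad s_{q}>0\text{ on }D,\tag{2}
\end{equation*}
with additive $s_{q}$. Indeed, take a term $\Phi (s)$, choose $c\in s(D)$, and write
\begin{equation*}
\Phi (t)=\Phi (\min (t,c))+\Phi (\max (t,c))-\Phi (c).
\end{equation*}
If $\alpha =\inf s(D)$ is finite and not attained, the first summand is a continuous function of $t-\alpha \in (0,\infty )$. Otherwise it extends continuously to $\mathbb{R}$ and contributes to $G$. The second summand is treated symmetrically.

Given (2), define the \textit{active set} of a point $x\in B$ by
\begin{equation*}
A(x)=\{q:s_{q}(x)=0\}.
\end{equation*}
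It is empty for $x\in D$. Let the coordinates be split into two nonempty groups, $x=(u,v)$.

\bigskip

\textbf{Lemma 1.} \textit{If $b\in \Gamma $ and $A(b)=\emptyset $, then $F$ has a finite limit at $b$. If $(u,v),(u',v)\in B$ have the same active set, $v_{j}\rightarrow v$ and $(u,v_{j}),(u',v_{j})\in D$, then $F(u,v_{j})-F(u',v_{j})$ has a finite limit.}

\bigskip

\textbf{Proof.} At a point of $B\cap \overline{D}$ every inactive $s_{q}$ is positive, so $\Psi _{q}(s_{q})$ is continuous there. This proves the first statement and disposes of the inactive terms in the second. By additivity, $s_{q}(u,\cdot )-s_{q}(u',\cdot )$ is constant. For active $q$ the constant is zero, so these terms cancel. \hfill $\square $

\bigskip

\textbf{Example 1.} Let $D$ be the Euclidean unit ball, $n\geq 3$, and $f(x)=x_{1}/(1-\sum_{p}x_{p}^{2})$. Take any Kolmogorov sum $F$. The points $(u,1/2)$ of the unit sphere lie in $B$ and have infinitely many different first coordinates. Hence two of them, with $u_{1}\neq u_{1}'$, have the same active set. As $v\uparrow 1/2$, the difference $F(u,v)-F(u',v)$ converges, whereas
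\begin{equation*}
f(u,v)-f(u',v)=\frac{u_{1}-u_{1}'}{1/4-v^{2}}
\end{equation*}
is unbounded. Thus $\sup_{D}|f-F|=\infty $.

\bigskip

For general domains we use a bounded target. It has to be chosen before the inner functions are known.

\bigskip

\textbf{Lemma 2.} \textit{Fix a splitting $x=(u,v)$ and at most countably many points $b^{i}=(u^{i},v^{i})\in \Gamma $, each with a sequence $v^{i,j}\rightarrow v^{i}$ such that $(u^{i},v^{i,j})\in D$. There is $f\in C^{\infty }(D)$, $|f|\leq 1$, such that every $F$ of the form (2) with $\sup_{D}|f-F|<1$ has the following properties.}

\begin{itemize}
\item[(a)] \textit{$A(b)\neq \emptyset $ for all $b\in \Gamma $.}

\item[(b)] \textit{If $u\neq u^{i}$ and $(u,v^{i,j})\in D$ for all large $j$, then $A(u,v^{i})\neq A(b^{i})$.}
\end{itemize}

\textbf{Proof.} List the pairs $(i,\pm 1)$ in a sequence $(i_{k},e_{k})$ in which each occurs infinitely often. Since $v^{i,j}\neq v^{i}$, we can choose pairwise distinct $w_{k}=v^{i_{k},j_{k}}$ with $j_{k}\geq k$ and $|w_{k}-v^{i_{k}}|<1/k$. Prescribe the value $e_{k}$ at the point $(u^{i_{k}},w_{k})$ and the value $-e_{k}$ on the set
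\begin{equation*}
E_{k}=\{(u,w_{k})\in D:|u-u^{i_{k}}|\geq 1/k,\ (u,v^{i_{k}})\notin D\}.
\end{equation*}
(If there are no points $b^{i}$, omit this step.) Next choose distinct points $y_{k}\in D$, within $1/k$ of $\partial D$, whose $v$-components are not among the $w_{l}$, so that both $(y_{2k})$ and $(y_{2k+1})$ accumulate at every point of $\partial D$. Prescribe the value $(-1)^{k}$ at $y_{k}$.

All these sets are disjoint and closed in $D$. Those with index $k$ lie within $1/k$ of the complement of $D$, so the family is locally finite in $D$. The values $1$ and $-1$ have therefore been prescribed on two disjoint relatively closed sets, and some smooth $f:D\rightarrow [-1,1]$ takes them.

Let $\sup_{D}|f-F|=1-\delta $ with $\delta >0$. Then $(-1)^{k}F(y_{k})\geq \delta $, so $F$ has no limit at any boundary point, and Lemma 1 gives (a). Suppose that (b) fails for some $i$ and $u$. By (a), $A(u,v^{i})\neq \emptyset $, so $(u,v^{i})\notin D$. For all large $k$ with $i_{k}=i$ we then have $(u,w_{k})\in E_{k}$, whence
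\begin{equation*}
e_{k}\big(F(u^{i},w_{k})-F(u,w_{k})\big)\geq 2\delta .
\end{equation*}
Both signs occur infinitely often. This contradicts Lemma 1. \hfill $\square $

\bigskip

\begin{center}
{\large \textbf{Remark 2: Open cubes, punctured cubes and triangles}}
\end{center}

Our positive results are assembled from three model cases. The staircase functions and the iteration below are those of the classical proofs of KART, and the use of Baire category follows Kahane \cite{Kah}. The additional task is to control the outer functions near their singularities. We put $m=24n+12$ and do not try to optimize this number.

Let $s_{1},\ldots ,s_{m}$ be continuous functions on a locally compact set $X\subset \mathbb{R}^{n}$. For compact $K\subset X$ and $\varepsilon >0$, call this system \textit{$(K,\varepsilon )$-separating} if there are compact sets $C_{1},\ldots ,C_{m}\subset K$ such that each point of $K$ lies in at least $m-n$ of them and
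\begin{equation*}
s_{q}(x)\neq s_{q}(x')\quad \text{whenever }x,x'\in C_{q},\ |x-x'|\geq \varepsilon .
\end{equation*}
By compactness, this property survives perturbations that are uniformly small on $K$. The system is \textit{separating} if the property holds for all $K$ and $\varepsilon $; it suffices to check countably many pairs. The system is \textit{proper} if all $s_{q}$ are positive and the sets $\{x\in X:s_{q}(x)\geq a\}$, $a>0$, are compact.

\bigskip

\textbf{Lemma 3.} \textit{Let $s_{1},\ldots ,s_{m}$ be proper and separating on $X$, and let $W:(0,\infty )\rightarrow (0,\infty )$ be continuous. Assume that for each $x$, all but at most one of the numbers $W(s_{q}(x))$ are at least half of the largest. Put $H=\sum_{q}W(s_{q})$. If $f\in C(X)$ and $f/H$ is bounded, then $f=\sum_{q}\Phi _{q}(s_{q})$, where $\Phi _{q}\in C(0,\infty )$ and $\Phi _{q}/W$ is bounded.}

\bigskip

\textbf{Proof.} We first show that for every continuous $e:X\rightarrow [-1,1]$ there are continuous $g_{q}:(0,\infty )\rightarrow [-1,1]$ with
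\begin{equation*}
\sum_{q=1}^{m}|e-g_{q}(s_{q})|\leq 6n+3\quad \text{on }X.\tag{3}
\end{equation*}
Let $S=\max_{q}s_{q}$ and $a_{0}>\sup S$. Inductively choose $0<a_{k+1}<a_{k}/2$ smaller than all values of all $s_{q}$ on the compact set $\{S\geq a_{k}\}$. Put $K_{k}=\{S\geq a_{k+1}\}$.

Fix $k$. Choose $\varepsilon $ so that $|e(x)-e(x')|\leq 1/m$ for $x,x'\in K_{k}$ with $|x-x'|<\varepsilon $, and take the sets $C_{q}$ for $(K_{k},\varepsilon )$. There is $\delta >0$ such that $x,x'\in C_{q}$ and $|s_{q}(x)-s_{q}(x')|<\delta $ imply $|x-x'|<\varepsilon $. Cover $s_{q}(C_{q})$ by finitely many open intervals of radius $\delta $ with centers $s_{q}(x^{i})$, $x^{i}\in C_{q}$. Take continuous $\zeta _{i}\geq 0$ supported in these intervals, whose sum is at most $1$ everywhere and equals $1$ on $s_{q}(C_{q})$. Then $g_{k,q}=\sum_{i}e(x^{i})\zeta _{i}$ satisfies $|g_{k,q}|\leq 1$, and $|e-g_{k,q}(s_{q})|\leq 1/m$ on $C_{q}$. Consequently,
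\begin{equation*}
\sum_{q}|e-g_{k,q}(s_{q})|\leq 2n+1\quad \text{on }K_{k}.
\end{equation*}

Let $(\eta _{k})_{k\geq 0}$ be the piecewise linear partition of unity on $(0,\infty )$ with nodes $a_{j}$, where $\eta _{k}(a_{k})=1$ and $\eta _{0}=1$ on $[a_{0},\infty )$. Set $g_{q}=\sum_{k}\eta _{k}g_{k,q}$. If $a_{l+1}\leq S(x)<a_{l}$, then all $s_{q}(x)$ lie in $(a_{l+2},a_{l})$. Only $k=l,l+1,l+2$ contribute at $x$, and $x\in K_{k}$ for these $k$. This gives (3).

Now let $|f|\leq H$ and $e=f/H$. The assumption on $W$ gives $W(s_{q})\leq 2H/m$, so
\begin{equation*}
\Big|f-\sum_{q}W(s_{q})g_{q}(s_{q})\Big|\leq \sum_{q}W(s_{q})\,|e-g_{q}(s_{q})|\leq \frac{2(6n+3)}{m}H=\frac{H}{2}.
\end{equation*}
Repeat the argument for twice the remainder, and so on. We obtain the representation with $\Phi _{q}=W\sum_{\nu \geq 0}2^{-\nu }g_{q}^{(\nu )}$, where the $g_{q}^{(\nu )}$ are continuous and $|g_{q}^{(\nu )}|\leq 1$. \hfill $\square $

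\bigskip

Separating systems come from the following construction. Divide an interval, or a union of two disjoint open intervals, into a locally finite family of compact intervals. In the interior of each, choose $m$ disjoint closed intervals, called \textit{gaps}, and number them $1,\ldots ,m$. A \textit{$q$-staircase} is a continuous function which is linear on the gaps numbered $q$ and constant on each remaining interval, or \textit{step}. Each step contains exactly one division point. The values on the steps are the \textit{heights}. We always let $C_{q}$ consist of the points of $K$ having no coordinate in the interior of a gap numbered $q$. Each point of $K$ then lies in at least $m-n$ of these sets.

\bigskip

\textbf{Lemma 4.} \textit{Let $X=(-1,1)^{n}$ or $X=[-\frac{1}{2},\frac{1}{2}]^{n}\setminus \{0\}$. Every $f\in C(X)$ equals $\sum_{q=1}^{m}\Phi _{q}(\sigma _{q})$, where the $\sigma _{q}$ are additive on $(-1,1)^{n}$ and positive on $X$, and $\Phi _{q}\in C(0,\infty )$. For bounded $f$, one can take $\sigma _{q}$ independent of $f$ and $\Phi _{q}$ bounded.}

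\bigskip

\textbf{Proof.} Choose an even continuous function $w$ on $(-1,1)$, strictly increasing on $[0,1)$. In the first case require that $w\geq 1$, that $w(r)\rightarrow \infty $ as $r\rightarrow 1$, and that $f(x)/w(|x|)$ be bounded. In the second case require that $w(0)=0$ and that $f(x)w(|x|)$ be bounded. In each case one $w$ serves all bounded $f$.

Let $J=\{w>0\}$. The families $(u_{q,p})$ of continuous functions $J\rightarrow [1,2]$ form a complete space in the uniform metric. Put
\begin{equation*}
\sigma _{q}(x)=\sum_{p=1}^{n}w(x_{p})u_{q,p}(x_{p}),
\end{equation*}
where a summand is zero if $w(x_{p})=0$. These functions are additive, and
\begin{equation*}
w(|x|)\leq \sigma _{q}(x)\leq 2n\,w(|x|),\qquad \sigma _{q}\leq 2\sigma _{r}\quad \text{for all }q,r.\tag{4}
\end{equation*}

We claim that the open set of families giving $(K,\varepsilon )$-separating systems is dense. It is enough to approximate a family with values in a compact subinterval of $(1,2)$. Divide $J$ into intervals shorter than $\varepsilon /2$ on which every $\log (wu_{q,p})$ oscillates by less than $\delta $. Replace $wu_{q,p}$ by a $q$-staircase whose heights differ from the values of $wu_{q,p}$ at the division points by factors in $(e^{-\delta },e^{\delta })$. There are countably many heights in all, and we choose them linearly independent over $\mathbb{Q}$. The replacement multiplies $u_{q,p}$ by a function with values in $[e^{-2\delta },e^{2\delta }]$, so for small $\delta $ the new family belongs to our space and is close to the old one. For $x\in C_{q}$, the new value $\sigma _{q}(x)$ determines for every $p$ the step containing $x_{p}$, or shows that $w(x_{p})=0$. Steps are shorter than $\varepsilon $, and the claim follows.

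By Baire's theorem, some system $(\sigma _{q})$ is separating. Take $s_{q}=1/\sigma _{q}$ in the first case and $s_{q}=\sigma _{q}$ in the second. This system is proper and separating. By (4), Lemma 3 applies to $f$ with $W(t)=1/t$. For bounded $f$ use $W=1$. \hfill $\square $

\bigskip

The next lemma explains why the plane is exceptional. It allows $f$ to be arbitrarily singular along a whole diagonal. The inner sums will no longer be comparable as in (4), so we use two systems which take turns in controlling the growth of $f$. (Two groups of terms also appear in Doss's theorem \cite{Doss} for unbounded functions.)

\bigskip

\textbf{Lemma 5.} \textit{Let $n=2$ and $\Delta =\{(x,y):0\leq x<y\leq 1\}$. Every $f\in C(\Delta )$ can be written as}
\begin{equation*}
f(x,y)=\sum_{q=1}^{2m}\Phi _{q}\big(\theta _{q}(y)-\theta _{q}(x)\big),
\end{equation*}
\textit{where $\theta _{q}\in C[0,1]$ are strictly increasing and $\Phi _{q}\in C(0,\infty )$. For bounded $f$, one can take $\theta _{q}$ independent of $f$ and $\Phi _{q}$ bounded.}

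\bigskip

\textbf{Proof.} Let $\mathcal{T}$ be the complete space of $m$-tuples $\theta $ of continuous nondecreasing functions on $[0,1]$, with the uniform metric. Write $s_{q}(x,y)=\theta _{q}(y)-\theta _{q}(x)$.

Given $K\subset \Delta $ and $\varepsilon $, approximate $\theta _{q}$ by a $q$-staircase with increasing, rationally independent heights and with steps shorter than both $\varepsilon $ and $\min_{K}(y-x)$. For $(x,y)\in C_{q}$, the numbers $x$ and $y$ lie on different steps, and $s_{q}(x,y)$ determines both steps. Thus the $(K,\varepsilon )$-separating tuples form a dense open set. So do the tuples with $\theta _{q}(a)<\theta _{q}(b)$, for given $q$ and rational $a<b$. Hence there are dense open sets $O_{1}\supset O_{2}\supset \cdots $ such that every tuple in $\bigcap_{k}O_{k}$ is strictly increasing and gives a separating system. Such a system is also proper. Lemma 3 with $W=1$ settles the bounded case.

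Call $\theta $ \textit{$(\tau ,\eta )$-aligned} if, at every point of $\Delta $ where $\mu :=\min_{q}s_{q}\leq \tau $, all but at most one of the $s_{q}$ are at most $\mu +\eta $. This property persists when $\tau $ is decreased. We need two facts.

First, the tuples which are $(\tau ,0)$-aligned for some $\tau >0$ are dense. To see this, take a tuple of nondecreasing staircases and add to each the same function $t\mapsto ct$ with small $c>0$. Let $\ell >0$ be smaller than the distance between any two gaps. If $\mu \leq c\ell $, then $y-x\leq \ell $, so $[x,y]$ meets at most one gap. Therefore all but at most one of the $s_{q}$ equal $c(y-x)=\mu $.

Second, a tuple within distance $\delta \leq \tau /2$ of a $(2\tau ,0)$-aligned tuple is $(\tau ,4\delta )$-aligned, because each $s_{q}$ changes by at most $2\delta $.

Now let $f\in C(\Delta )$ be arbitrary. We construct closed balls $\mathcal{B}_{k}\subset \mathcal{T}$ with centers $\theta ^{k}$ and radii $\delta _{k}$. The choices are made in the order $\theta ^{1},\theta ^{2},\delta _{1},\theta ^{3},\delta _{2},\theta ^{4},\ldots $, starting from $\mathcal{B}_{-1}=\mathcal{B}_{0}=\mathcal{T}$ and $r_{0}=1$. Choose $\theta ^{k}\in O_{k}\cap \operatorname{int}\mathcal{B}_{k-2}$ which is $(2\tau _{k},0)$-aligned for some $0<\tau _{k}\leq 1/k$. Together with it choose $0<r_{k}<r_{k-1}/2$ such that
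\begin{equation*}
\theta _{q}^{k}(y)-\theta _{q}^{k}(x)\leq \tau _{k}/4\quad \text{for all }q\text{ whenever }0<y-x\leq r_{k}.\tag{5}
\end{equation*}
Once $r_{k+1}$ is known, choose $0<\delta _{k}\leq \tau _{k}/8$ so small that $\mathcal{B}_{k}\subset O_{k}\cap \mathcal{B}_{k-2}$ and
\begin{equation*}
\frac{2^{-k}\tau _{k}}{8\delta _{k}}\geq \max \{|f(x,y)|:y-x\geq r_{k+1}\}.\tag{6}
\end{equation*}

Let $\theta $ be the common point of the balls with odd indices. Its system $(s_{q})$ is proper and separating, and $\theta $ is $(\tau _{k},4\delta _{k})$-aligned for every odd $k$. Put
\begin{equation*}
W(t)=1+\sum_{k\text{ odd}}2^{-k}\,\frac{(\tau _{k}-t)_{+}}{4\delta _{k}},\qquad H=\sum_{q}W(s_{q}).
\end{equation*}
The series is locally finite on $(0,\infty )$, and $W$ is continuous and nonincreasing. At a given point of $\Delta $, discard one index for which $s_{q}$ is largest. For every other $q$, the $k$-th terms of $W(s_{q})$ and $W(\mu )$ differ by at most $2^{-k}$: either $\mu >\tau _{k}$ and both vanish, or $s_{q}\leq \mu +4\delta _{k}$. Hence $W(\mu )\leq W(s_{q})+1\leq 2W(s_{q})$, so $W$ satisfies the assumption of Lemma 3.

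If $k$ is odd and $r_{k+1}\leq y-x\leq r_{k}$, then (5) gives $s_{q}\leq \tau _{k}/4+2\delta _{k}\leq \tau _{k}/2$, and (6) gives $H\geq |f|$. In the same way, the balls with even indices give a second system and a function $H'$ with $H'\geq |f|$ on the strips with even $k$. On the compact set $\{y-x\geq r_{1}\}$ the function $f$ is bounded and $H\geq 1$. Thus $f/(H+H')$ is bounded on $\Delta $. Apply Lemma 3 to $fH/(H+H')$ with the first system and to $fH'/(H+H')$ with the second. \hfill $\square $

\bigskip

The model cases are combined by means of a partition of unity.

\bigskip

\textbf{Lemma 6.} \textit{Let $Z_{0},\ldots ,Z_{L}$ be nonempty compact sets which are disjoint from $D$ and cover $\partial D$. Every $f\in C(D)$ equals $f_{0}+\cdots +f_{L}$ on $D$, where $f_{j}\in C(\mathbb{R}^{n}\setminus Z_{j})$. If $f$ is bounded, so are the $f_{j}$.}

\bigskip

\textbf{Proof.} Let $d_{j}$ be the distance to $Z_{j}$ and $\rho =\min_{j}d_{j}$. Put $f_{j}=f\,(2\rho -d_{j})_{+}/\sum_{i}(2\rho -d_{i})_{+}$ on $D$ and $f_{j}=0$ elsewhere. At a point of $\partial D\setminus Z_{j}$ we have $\rho =0<d_{j}$, so $f_{j}$ vanishes near that point. \hfill $\square $

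\bigskip

\begin{center}
{\large \textbf{Remark 3: Domains in three or more dimensions}}
\end{center}

Example 1 relied on the many boundary points of a ball that lie at the same height. We now show that a coincidence of this kind cannot be avoided, however irregular the boundary is.

\bigskip

\textbf{Theorem 1.} \textit{Assume $n\geq 3$. Each of the properties (K1), (K2), (K3) holds if and only if the set $B\setminus D$ is finite.}

\bigskip

\textbf{Proof.} Let $B\setminus D$ be finite. Apply Lemma 6 with $Z_{0}=\partial B$ and with the points of $B\setminus D$ as the other sets $Z_{j}$. After affine changes of the individual coordinates, the first case of Lemma 4 applies to $f_{0}$ on $B$. The second case applies to each other $f_{j}$ on a cube which is centered at $Z_{j}$ and contains $B$. This proves (K1) and (K2).

Now let $B\setminus D$ be infinite, and suppose that (K3) holds. We distinguish two cases.

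\medskip

\textit{Case 1. After a permutation of the coordinates, there are an open box $V\subset \mathbb{R}^{n-1}$ and numbers $z_{0},z_{1}$ such that $V\times \{z_{0}\}\subset D$ and $V\times \{z_{1}\}\subset B\setminus D$.}

We may assume $z_{0}<z_{1}$. For $u\in V$ put
\begin{equation*}
h(u)=\min \{z\in [z_{0},z_{1}]:(u,z)\notin D\},\qquad b(u)=(u,h(u))\in \Gamma .
\end{equation*}
Since $D$ is open, $h$ is lower semicontinuous, and so its points of continuity are dense in $V$. Let $R$ be a countable dense set of such points. Apply Lemma 2 to the points $b(u)$, $u\in R$, each approached from below along $\{u\}\times [z_{0},h(u))$. By (K3), there is a sum (2) with properties (a) and (b). Write $s_{q}(u,z)=a_{q}(u)-c_{q}(z)$.

Choose $u^{0}\in R$ for which $A:=A(b(u^{0}))$ has the fewest elements. As $h$ is continuous at $u^{0}$, there is an open box $V'\subset V$ containing $u^{0}$ such that
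\begin{equation*}
\emptyset \neq A(b(u))\subset A\quad \text{for all }u\in V'.\tag{7}
\end{equation*}
By minimality, $A(b(u))=A$ for $u\in R':=R\cap V'$. Thus, for $q\in A$ and $u\in R'$,
\begin{equation*}
c_{q}(z)<a_{q}(u)\quad (z_{0}\leq z<h(u)),\qquad c_{q}(h(u))=a_{q}(u).
\end{equation*}
For $u,\tilde{u}\in R'$, it follows that $h(u)<h(\tilde{u})$ implies $a_{q}(u)<a_{q}(\tilde{u})$, and $h(u)=h(\tilde{u})$ implies $a_{q}(u)=a_{q}(\tilde{u})$. Hence all the functions $a_{q}$, $q\in A$, order the points of $R'$ in the same way.

The same is true on $V'$. Indeed, let $q,r\in A$ and $a_{q}(u)<a_{q}(\tilde{u})$ with $u,\tilde{u}\in V'$. Since $V'$ is connected and $R'$ is dense in it, there are $u^{1},u^{2}\in R'$ with
\begin{equation*}
a_{q}(u)<a_{q}(u^{1})<a_{q}(u^{2})<a_{q}(\tilde{u}).
\end{equation*}
Approximating $u$ and $\tilde{u}$ by points of $R'$, we get $a_{r}(u)\leq a_{r}(u^{1})<a_{r}(u^{2})\leq a_{r}(\tilde{u})$. In particular, the functions $a_{q}$, $q\in A$, have the same level sets in $V'$.

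Fix $q\in A$. There are $u\in R'$ and $u'\in V'\setminus \{u\}$ with $a_{q}(u')=a_{q}(u)$. This is clear if $a_{q}$ is constant on $V'$. Otherwise choose $u\in R'$ so that $a_{q}(u)$ lies strictly between two values of $a_{q}$ on $V'$, and apply the intermediate value theorem on $V'\setminus \{u\}$. That set is connected because $n-1\geq 2$.

We now have $s_{r}(u',\cdot )=s_{r}(u,\cdot )$ for all $r\in A$. These functions vanish at $h(u)$, so $(u',h(u))\notin D$ and $h(u')\leq h(u)$. By (7), one of them vanishes at $h(u')$, so $(u,h(u'))\notin D$ and $h(u)\leq h(u')$. Therefore $h(u')=h(u)$ and $A(b(u'))=A=A(b(u))$. Since $\{u'\}\times [z_{0},h(u))\subset D$, this contradicts (b).

\medskip

\textit{Case 2. Case 1 does not occur.}

Then $D$ is dense in $B$. For suppose that $x\in D$ and $y\in B\setminus \overline{D}$, and consider the points $(y_{1},\ldots ,y_{k},x_{k+1},\ldots ,x_{n})\in B$, $0\leq k\leq n$. As $\partial D$ is closed and nowhere dense, a small common translation moves all of them off $\partial D$. Some two consecutive points then lie in the open sets $D$ and $B\setminus \overline{D}$ respectively. They differ in one coordinate, which gives Case 1.

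Thus $\Gamma =B\setminus D$. This set is infinite, so some coordinate, say the first, takes infinitely many values on it. Write $x=(u,v)$ with $u\in I_{1}$, and choose points $b^{i}=(u^{i},v^{i})\in \Gamma $, $i=1,2,\ldots $, with distinct $u^{i}$.

Every slice $\{v:(u,v)\in D\}$, $u\in I_{1}$, is dense in $I_{2}\times \cdots \times I_{n}$. Otherwise $\{u\}\times V\subset B\setminus D$ for some open box $V$; since $I_{1}\times V$ meets $D$, a smaller box would give Case 1. We can therefore choose the sequences $v^{i,j}$ required in Lemma 2. By (K3), there is again a sum (2) with properties (a) and (b).

By density, $s_{q}(u,v)=a_{q}(u)+c_{q}(v)$ is nonnegative on all of $B$. It can thus vanish at $(u,v)$ only if $a_{q}$ attains its minimum over $I_{1}$ at $u$. Choose $i\neq l$ so that exactly the same functions $a_{q}$ attain their minima at $u^{i}$ and at $u^{l}$. Then
\begin{equation*}
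A(u^{l},v)=A(u^{i},v)\quad \text{for all }v.
\end{equation*}
For $v=v^{i,j}$ this set is empty, so $(u^{l},v^{i,j})\in D$ by (a). Taking $v=v^{i}$ now contradicts (b). \hfill $\square $

\bigskip

Note that even on the good domains the number of terms cannot be bounded in terms of $n$. Let $D$ be an open cube with $L$ points of its main diagonal removed. The zero set of a nonnegative additive function is a product set, so each $s_{q}$ in (2) vanishes at no more than one of these points. Each term of (1) produces at most two functions $s_{q}$ in (2). Hence the function of Lemma 2 requires $N\geq L/2$.

\bigskip

\begin{center}
{\large \textbf{Remark 4: Plane domains}}
\end{center}

The assumption $n\geq 3$ was used only once, for the connectedness of $V'\setminus \{u\}$. Without it the answer changes completely.

A \textit{sloping arc} is the graph of a continuous strictly monotone function on a nondegenerate compact interval. A Jordan curve is \textit{piecewise monotone} if it consists of finitely many sloping arcs, horizontal segments and vertical segments. A point $c\in \partial D$ is a \textit{spike} if $D$ contains all points other than $c$ that are sufficiently close to $c$ and lie on the horizontal or vertical line through $c$. For a polygon, this is a vertex at which the complement of $D$ is a wedge lying, apart from its tip, in one open quadrant.

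\bigskip

\textbf{Theorem 2.} \textit{Assume $n=2$ and $\partial D$ consists of finitely many disjoint piecewise monotone Jordan curves. Each of the properties (K1), (K2), (K3) holds if and only if both of the following conditions are satisfied:}

\begin{itemize}
\item[(i)] \textit{every horizontal or vertical segment contained in $\partial D$ lies in $\partial B$;}

\item[(ii)] \textit{$\partial D$ has no spikes.}
\end{itemize}

\textbf{Proof.} \textit{Necessity.} Assume (K3). If (i) fails, there is a small square in $B$ which meets $\partial D$ exactly in a horizontal or vertical midline. One of its two open halves lies in $D$. Let $u$ be the coordinate along the midline. Apply Lemma 2 to infinitely many points $(u^{i},v)$ of the midline, approached from that half with a common sequence $v_{j}\rightarrow v$. Two of these points have the same active set, contrary to (b).

Suppose that $c=(c_{1},c_{2})$ is a spike. Then $c\in B$. Take a sum (2) with property (a). Since $c$ is not isolated in $\partial D$, one function $s_{q}$ vanishes at boundary points $b\neq c$ arbitrarily close to $c$, and hence also at $c$. If such a point $b$ is close enough, then $b_{1}\neq c_{1}$, $b_{2}\neq c_{2}$, and both $(b_{1},c_{2})$ and $(c_{1},b_{2})$ belong to $D$. Additivity gives the contradiction
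\begin{equation*}
0<s_{q}(b_{1},c_{2})+s_{q}(c_{1},b_{2})=s_{q}(b)+s_{q}(c)=0.
\end{equation*}

\medskip

\textit{Sufficiency.} Assume (i) and (ii). A sloping arc $\gamma \subset \partial D$ divides its bounding rectangle $Q$ into an upper and a lower closed curvilinear triangle, $T^{+}$ and $T^{-}$. Call $\gamma $ \textit{free} if one of them meets $\overline{D}$ only in $\gamma $.

We claim that every sloping arc in $\partial D$ is a finite union of free arcs. By compactness, it is enough to show that all sufficiently short subarcs issuing from a given point $c$ are free. In a small open square $U$ centered at $c$, the boundary consists of two arcs $\gamma _{1},\gamma _{2}$ issuing from $c$, each sloping, horizontal or vertical. Let $\gamma $ be an initial piece of the sloping arc $\gamma _{1}$ with $Q\subset U$. After a translation and reflections, $c=0$ and $\gamma _{1}$ lies in the closed first quadrant $P$. A connected set which misses $\partial D$ lies either in $D$ or outside $\overline{D}$.

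If $\gamma _{2}\cap P=\{c\}$, the connected sets $T^{\pm }\setminus \gamma $ both miss $\partial D$. They cannot both lie in $D$. Indeed, by the Jordan curve theorem, the interior points of $\gamma $ are limits of points of both complementary components of the curve containing $\gamma $, and one of these components misses $D$. So $\gamma $ is free.

Otherwise $\gamma _{2}\subset P$. The connected set $(\gamma _{2}\cap Q)\setminus \{c\}$ misses $\gamma $, and by symmetry we may assume that it lies in $T^{+}$. Then $Y=(T^{-}\setminus \gamma )\cup (U\setminus P)$ is connected and misses $\partial D$. Suppose that $Y\subset D$. Then $c\in B$, so $\gamma _{2}$ is sloping by (i). For small $t>0$, the points $(\pm t,0)$ and $(0,-t)$ lie in $Y$, while $(0,t)\in \overline{Y}\setminus \partial D\subset D$. Thus $c$ is a spike, contrary to (ii). Hence $Y$ lies outside $\overline{D}$, and $\gamma $ is free. The claim is proved.

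It follows that $\partial D$ is covered by $\partial B$ and finitely many free arcs. Apply Lemma 6 to this cover. The summand belonging to $\partial B$ is represented by Lemma 4. It remains to represent on $D$ a function $f\in C(\mathbb{R}^{2}\setminus \gamma )$, where $\gamma $ is free.

Using homeomorphisms of the two coordinate axes, and interchanging the axes if necessary, we may assume that $\gamma $ is the diagonal of $Q=[0,1]^{2}$ and that $\overline{D}\cap Q\subset \{x\leq y\}$. Represent $f$ on $\Delta $ by Lemma 5, and extend each $\theta _{q}$ continuously to $\mathbb{R}$ by constants. Let $d(t)=\operatorname{dist}(t,[0,1])$ and
\begin{equation*}
\omega (r)=\max_{q}\,\max \{(\theta _{q}(x)-\theta _{q}(y))_{+}:(x,y)\in \overline{D},\ d(x)\leq r,\ d(y)\leq r\}.
\end{equation*}
This function is nondecreasing, and $\omega (r)\rightarrow \omega (0)=0$ as $r\downarrow 0$ by compactness. Therefore
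\begin{equation*}
\alpha (0)=0,\qquad \alpha (r)=r+\frac{1}{r}\int_{r}^{2r}\omega (t)\,dt\quad (r>0)
\end{equation*}
defines a continuous function with $\alpha (r)>\omega (r)$ for $r>0$. The additive functions
\begin{equation*}
s_{q}(x,y)=\theta _{q}(y)-\theta _{q}(x)+\alpha (d(x))+\alpha (d(y))
\end{equation*}
are positive on $\overline{D}\setminus \gamma $. In $Q$ this holds because $x<y$. Outside $Q$ we have $s_{q}\geq \alpha (r)-\omega (r)$ with $r=\max (d(x),d(y))>0$.

The remainder $g=f-\sum_{q}\Phi _{q}(s_{q})$ is continuous on $\overline{D}\setminus \gamma $ and vanishes on the part of this set lying in $Q$. All points of $\gamma $ except its endpoints $e_{0},e_{1}$ are interior to $Q$. Hence $g$ extends by zero to a continuous function on $\overline{D}\setminus \{e_{0},e_{1}\}$, and then, by the Tietze theorem, to $\mathbb{R}^{2}\setminus \{e_{0},e_{1}\}$. Take a continuous $\chi :\mathbb{R}^{2}\rightarrow [0,1]$ equal to $1$ near $e_{0}$ and to $0$ near $e_{1}$. Each of $\chi g$ and $(1-\chi )g$ extends continuously to the plane with one point removed, and so is represented on $D$ by Lemma 4. This proves (K1).

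If the original target is bounded, every function represented above can be taken bounded. The inner functions then depend only on $D$ and $B$, and the outer functions are bounded. This proves (K2). \hfill $\square $

\bigskip

\textbf{Corollary 1.} \textit{Let $D$ be a bounded plane domain which is convex, or is bounded by finitely many disjoint regular real-analytic Jordan curves. Let $B$ be the smallest open box containing $D$. Then (K1) and (K2) hold.}

\bigskip

\textbf{Proof.} A convex curve is piecewise monotone. Its horizontal and vertical segments lie on supporting lines, hence in $\partial B$. A spike would be the midpoint of two points of $D$, which is impossible. On a regular analytic Jordan curve each coordinate has finitely many critical points, so the curve consists of finitely many sloping arcs. At each of its points the horizontal or the vertical line crosses it transversally, which excludes spikes. \hfill $\square $

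\bigskip

Thus KART holds on a disc and on an annulus, although it fails on a three-dimensional ball. It fails on an L-shaped polygon with sides parallel to the axes, but holds once this polygon is rotated by $45^{\circ }$. If the inner functions must be continuous on the whole line, we take $B\supset \overline{D}$. The theorem then remains true on the disc, becomes false on the square $(0,1)^{2}$, and is false on every bounded domain of dimension $n\geq 3$.

\bigskip

\begin{center}
{\large \textbf{Remark 5: One more hidden layer}}
\end{center}

Formula (1) is a network with two hidden layers. No increase in width overcomes the obstructions above, but two neurons in a third hidden layer do. The following observation is a variant of Laczkovich's remark \cite{Lac} that on $\mathbb{R}^{n}$ one may represent $\arctan f$ and then apply the tangent.

\bigskip

\textbf{Proposition 1.} \textit{Let $D\subset \mathbb{R}^{n}$ be any bounded domain, and let $s_{1},\ldots ,s_{2n+1}$ be Kolmogorov's inner sums for a closed cube containing $D$. For every $f\in C(D)$ there are $\Phi _{q},\Psi _{q}\in C(\mathbb{R})$ such that}
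\begin{equation*}
f=\log \sum_{q=1}^{2n+1}\Phi _{q}(s_{q})-\log \sum_{q=1}^{2n+1}\Psi _{q}(s_{q})\quad \text{\textit{on }}D.
\end{equation*}

\textbf{Proof.} Let $\rho $ be the distance to $\mathbb{R}^{n}\setminus D$. The functions $F_{1}=\rho e^{-(-f)_{+}}$ and $F_{2}=\rho e^{-f_{+}}$ are positive on $D$ and do not exceed $\rho $. Extended by zero, they are continuous on the cube, so Kolmogorov's theorem applies to both. Finally, $f=\log F_{1}-\log F_{2}$ on $D$. \hfill $\square $

\bigskip

\textbf{Comparison with related results.} If the additive inner sums are replaced by arbitrary continuous functions of $n$ variables, superposition theorems on $\mathbb{R}^{n}$ go back to Doss \cite{Doss} and Demko \cite{Dem}. Hattori \cite{Hat} and Feng and Gartside \cite{FG} extended them to locally compact separable metric spaces of finite dimension, and so to every domain. If instead additivity is kept and continuity of the outer functions is dropped, every bounded domain is again admissible \cite{Is1,Note,Isma}. Theorems 1 and 2 show what happens when both requirements are kept.

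The closest earlier work concerns $\mathbb{R}^{n}$, which is equivalent to our case $D=B$. Laczkovich \cite{Lac} represented all bounded continuous functions there with fixed additive inner sums and any number of terms exceeding $(2+\sqrt{2})n$, fewer than Lemma 4 uses. The preprint \cite{FG2} states a version with fixed inner sums for unbounded functions, while the later paper \cite{Lac} poses this as a question. We use neither result, and we make no claim on that question: for unbounded targets our inner functions depend on the growth of the target.

\begin{table}[ht]
\caption{Representation with additive inner sums}
\begin{center}
\begin{tabular}{p{4.1cm} p{2.2cm} p{2.1cm} p{3.2cm} p{1.7cm}}
\textbf{Domain} & \textbf{Targets} & \textbf{Outer functions} & \textbf{Representable} & \textbf{Source} \\ \hline
Closed cube & continuous & continuous & yes & \cite{Kol} \\
Any bounded domain & arbitrary & arbitrary & yes & \cite{Note} \\
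$\mathbb{R}^{n}$, open box & bounded continuous & continuous & yes & \cite{Lac} \\ \hline
Any bounded domain, $n\geq 3$ & continuous & continuous & iff $B\setminus D$ is finite & Thm.~1 \\
Piecewise monotone Jordan boundary, $n=2$ & continuous & continuous & iff (i) and (ii) hold & Thm.~2 \\ \hline
\end{tabular}
\end{center}
\end{table}

\bigskip

\begin{center}
{\large \textbf{Conclusion}}
\end{center}

The formulation of KART for arbitrary bounded domains cannot be saved by allowing singularities at endpoints, target-dependent inner functions, more terms, or uniform approximation in place of equality. For $n\geq 3$ it is true exactly on boxes with finitely many points removed. In the plane it is true much more often, because differences $\theta (y)-\theta (x)$ can produce every singularity along a sloping arc. We have not classified plane domains outside the class of Theorem 2, and we do not know the least number of terms needed on the disc.

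\medskip

\noindent \textbf{Practical relevance.} The obstructions found here are invisible on compact subsets of $D$, where Kolmogorov's theorem applies. They matter when a Kolmogorov-Arnold network is meant to recover an exact formula with a singularity on a curved surface. The rational function of Example 1 has no such formula with two hidden layers of any width, while Proposition 1 always provides one with three.

\bigskip

\end{document}
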